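\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf A Short Proof of the Dissipativity Theorem for\\
Convergence to Nash Equilibria in Population Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Arcak and Martins on
population games. The theorem states that the set of Nash equilibria is
globally asymptotically stable (GAS) if the evolutionary dynamics model (EDM)
is Nash stationary and $\delta$-dissipative, and the Jacobian of a
continuously differentiable, memoryless payoff satisfies a complementary
quadratic constraint. We keep the original Lyapunov function, but invoke no
stability theorem, invariance principle or fixed point theorem. Existence of
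equilibria, stability and uniform global convergence all follow from one
inequality, which bounds the times at which a solution can be far from
equilibrium. The same inequality applies to a payoff dynamics model (PDM)
with a complementary storage function. There it shows that bounded solutions
converge to the set of rest points, and that this set, when nonempty and
compact, is GAS exactly when all solutions are bounded. An example shows that
boundedness, which the original statement for PDMs does not list, cannot be
omitted.
\end{abstract}

\section{Introduction}
In a population game, many agents divided among finitely many populations
choose from finite sets of strategies, and reconsider their choices as the
payoffs change~\cite{Sandholm}. The social state records how much of each
population uses each strategy. An evolutionary dynamics model (EDM) describes
how this state responds to the payoffs, and a payoff mechanism describes how
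the payoffs respond to the state. The Nash equilibria predict the outcome of
this feedback loop when they form a globally asymptotically stable (GAS) set.

\subsection{Motivation}
Arcak and Martins~\cite[Theorem~1]{AM} showed that, for a Nash stationary EDM
and a memoryless payoff, GAS can be certified by testing the two components
separately against one quadratic form. Their theorem covers contractive games
and weighted contractive games, among them congestion games with mixed
autonomy. Their proof constructs a Lyapunov function and ends there. The
passage from that function to GAS of a set is left to Lyapunov theory, and
the existence of equilibria is quoted from game theory. Our aim is a proof of
about the same length that leaves neither task to another result.

\subsection{Main Contributions and Comparison to Previous Work}
We prove \cite[Theorem~1]{AM} under its original hypotheses. Let $V(x)$ be
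the storage of the EDM at the state $x$ and the payoff that $x$ generates.
For each $\varepsilon>0$ we find $a,b>0$ such that a solution can be at
distance $\varepsilon$ or more from the equilibria at time $t$ only if
$$
V(x(0))\ge a+bt .
$$
This fails when $x(0)$ is near equilibrium, which is stability. It also fails
when $t$ is large, which is convergence.

Lyapunov functions of this kind were constructed for contractive games by
Hofbauer and Sandholm~\cite{HS}. Fox and Shamma~\cite{FS} interpreted them as
storage functions, in the sense of Willems~\cite{Willems}, for a supply rate
in the velocities of payoff and state. Park, Martins and Shamma~\cite{PMS}
developed the resulting convergence theory. Later proofs treat stability and
attraction separately. Anderson et al.~\cite{ALSA} extend \cite{AM} to
infinite strategy sets by appeal to Lyapunov theory for each of the two
properties. For a different dissipativity notion, Jeng and
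Martins~\cite[Theorem~3]{JM} obtain stability from sublevel sets, and
attraction and existence from LaSalle's principle and limit sets.

The simplification here is one of economy, and the underlying mechanism is
not new. The function $V$ and the bound on its derivative are those
of~\cite{AM}. Working with velocities along a solution comes from~\cite{FS}.
Bounding a rate of decrease from below on a compact set is the classical
device in the proof of Lyapunov's theorem~\cite[Theorem~4.1]{Khalil}. We
apply it at the same level $a$ that certifies stability, so that one estimate
gives every conclusion, uniformly in the initial state.

We also treat \cite[Theorem~2]{AM}, where the payoff is generated by a payoff
dynamics model (PDM). Read literally, that statement is false, because the
state of the PDM may escape to infinity. We give a counterexample, and prove
GAS under the added assumptions that solutions are bounded and the set of
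rest points is compact. Boundedness or compactness assumptions already appear
in \cite{PMS,KM,ALSA,JM}. They may have been intended in \cite{AM}, which
takes its definition of a PDM from~\cite{PMS}.

\subsection{Outline of the Paper}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states and
proves the main theorem. Section~\ref{sec:pdm} carries the argument over to
PDMs and presents the counterexample, which is verified in the Appendix.

\section{Model Description}\label{sec:model}
We use the setting of~\cite{AM}. Population $r\in\{1,\dots,\rho\}$ has mass
$m^r>0$ and $n^r$ strategies, and $n:=n^1+\cdots+n^\rho$. The compact set of
social states and its tangent space are
\begin{align*}
\mathbb{X}&:=\prod_{r=1}^{\rho}\Big\{\xi\in\mathbb{R}^{n^r}_{\ge0}:
 \sum_i\xi_i=m^r\Big\},\\
T\mathbb{X}&:=\prod_{r=1}^{\rho}\Big\{\xi\in\mathbb{R}^{n^r}:
 \sum_i\xi_i=0\Big\}.
\end{align*}
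A state $x$ is a best response to $p\in\mathbb{R}^n$ if $v^Tp\le x^Tp$ for
all $v\in\mathbb{X}$. A differentiable map is understood to be defined and
differentiable on an open set containing its stated domain.

\begin{definition}{\bf (Memoryless payoff mechanism)}
A population game is a continuously differentiable map
$F:\mathbb{X}\to\mathbb{R}^n$, which assigns the payoff $p=F(x)$. Its set of
Nash equilibria, $NE(F)$, consists of the states $x$ that are best responses
to $F(x)$.
\end{definition}

\begin{definition}{\bf (EDM)}
An EDM is a system
$$
\dot x=\nu(x,p),
$$
where $\nu:\mathbb{X}\times\mathbb{R}^n\to T\mathbb{X}$ is locally Lipschitz
and $\nu(x,p)$ lies in the tangent cone to $\mathbb{X}$ at $x$, so that
solutions stay in $\mathbb{X}$.
\end{definition}

\begin{definition}{\bf (Nash stationarity)}
The EDM is Nash stationary if, for all $x$ and $p$,
\begin{equation}\label{NS}
\nu(x,p)=0\ \Leftrightarrow\ x\text{ is a best response to }p.
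\end{equation}
\end{definition}

\begin{definition}{\bf (GAS)}
Let $d$ be the distance to a closed set $A$ of states, with $d\equiv\infty$
if $A$ is empty. The set $A$ is stable if for each $\varepsilon>0$ there is
$\eta>0$ such that solutions starting in $\{d<\eta\}$ remain in
$\{d<\varepsilon\}$. It is GAS if, in addition, $d\to0$ along every solution.
In particular, a GAS set is nonempty.
\end{definition}

\section{$\delta$-Dissipativity and the Main Theorem}\label{sec:main}
For a symmetric $\Pi\in\mathbb{R}^{2n\times2n}$, define the supply rate
$$
s(u,\zeta):=\begin{bmatrix}u\\ \zeta\end{bmatrix}^T\Pi
\begin{bmatrix}u\\ \zeta\end{bmatrix},\qquad u,\zeta\in\mathbb{R}^n.
$$

\begin{definition}{\bf ($\delta$-Dissipativity~\cite{AM})}\label{def:diss}
The EDM is $\delta$-dissipative with supply rate $s$ if there are functions
$S,\sigma:\mathbb{X}\times\mathbb{R}^n\to\mathbb{R}_{\ge0}$, with $S$
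continuously differentiable, such that at every $(x,p)$
\begin{subequations}
\begin{gather}
\frac{\partial S}{\partial x}\nu+\frac{\partial S}{\partial p}u
 \le-\sigma+s(u,\nu),\quad u\in\mathbb{R}^n,\label{diss}\\
S=0\ \Leftrightarrow\ \sigma=0\ \Leftrightarrow\ \nu=0.\label{zeros}
\end{gather}
\end{subequations}
\end{definition}

\subsection{Stability of $NE(F)$ when the payoff is memoryless}
With $p=F(x)$, the closed loop is
\begin{equation}\label{loop}
\dot x=\nu(x,F(x)).
\end{equation}
Its solutions exist for all $t\ge0$, since $\mathbb{X}$ is compact.

\begin{theorem}[{\cite[Theorem~1]{AM}}]\label{main}\rm
Let the EDM be Nash stationary and $\delta$-dissipative with supply rate $s$,
and let the population game $F$ satisfy
\begin{equation}\label{constraint}
s\Big(\frac{\partial F(x)}{\partial x}\zeta,\,\zeta\Big)\le0,
\quad x\in\mathbb{X},\ \zeta\in T\mathbb{X}.
\end{equation}
Then $NE(F)$ is GAS for (\ref{loop}), and the convergence to $NE(F)$ is
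uniform in the initial state.
\end{theorem}

\begin{proof}
Both $V(x):=S(x,F(x))$ and its derivative $\dot V$ along (\ref{loop}) are
continuous functions of $x$. On any solution, (\ref{constraint}) with
$\zeta=\dot x$ reads $s(\dot p,\dot x)\le0$, so (\ref{diss}) with $u=\dot p$
gives $\dot V\le-\sigma\le0$. By (\ref{NS}) and (\ref{zeros}), $V=0$ on
$NE(F)$, while $V>0$ and $\dot V<0$ elsewhere.

Let $d$ be the distance to $NE(F)$, and fix $\varepsilon>0$. By compactness,
we can choose first $a>0$ and then $b>0$ so that
\begin{equation}\label{ab}
V\ge a\ \text{ on }\{d\ge\varepsilon\},\qquad
\dot V\le-b\ \text{ on }\{V\ge a\}.
\end{equation}
Since $V$ never increases, a solution with $V\ge a$ at time $t$ has $V\ge a$,
and hence $\dot V\le-b$, throughout $[0,t]$. Therefore
\begin{equation}\label{key}
d(x(t))\ge\varepsilon\quad\Rightarrow\quad V(x(0))\ge a+bt.
\end{equation}
If $x(0)$ lies in the neighborhood $\{V<a\}$ of the compact set $NE(F)$, then
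(\ref{key}) gives $d(x(t))<\varepsilon$ for all $t\ge0$, which is stability.
For arbitrary $x(0)$, it gives $d(x(t))<\varepsilon$ for all
$t\ge b^{-1}\max_{\mathbb{X}}V$, which is uniform convergence.
\end{proof}

\begin{remark}{\bf (What the proof uses)}
Each bound in (\ref{ab}) holds because a positive continuous function on a
compact set has a positive lower bound. If the set is empty, any constant
will do. We apply this fact to $-\dot V$ because Definition~\ref{def:diss}
does not require $\sigma$ to be continuous. The only other tools are the
chain rule and integration of $\dot V\le-b$. We did not assume that $NE(F)$
is nonempty: this follows from $d(x(t))<\varepsilon$. The uniform convergence
required by the notion of set stability in~\cite{LSW}, to which \cite{AM}
refers, needs no extra step.
\end{remark}

\section{Payoffs with Internal Dynamics}\label{sec:pdm}
\begin{definition}{\bf (PDM)}
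A PDM with stationary game $F$ is a system
$$
\dot q=f(q,x),\qquad p=h(q,x),\qquad q\in\mathbb{R}^o,
$$
where $f$ and $h$ are Lipschitz, $h$ is continuously differentiable, and
\begin{equation}\label{steady}
f(q,x)=0\ \Rightarrow\ h(q,x)=F(x).
\end{equation}
\end{definition}

The closed loop now has the state $z=(q,x)$ and reads
\begin{equation}\label{loop2}
\dot q=f(q,x),\qquad \dot x=\nu(x,h(q,x)).
\end{equation}
Its solutions exist for all $t\ge0$, since $f$ is Lipschitz and $\mathbb{X}$
is compact. We write $E$ for its set of rest points.

In~\cite{AM}, condition (\ref{constraint}) is replaced by the existence of
functions $Q,\varsigma:\mathbb{R}^o\times\mathbb{X}\to\mathbb{R}_{\ge0}$ such
that, at every $(q,x)$ and for every $\zeta\in T\mathbb{X}$,
\begin{subequations}\label{anti}
\begin{gather}
\frac{\partial Q}{\partial q}f+\frac{\partial Q}{\partial x}\zeta
\le-\varsigma-s\Big(\frac{\partial h}{\partial q}f
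 +\frac{\partial h}{\partial x}\zeta,\,\zeta\Big),\label{antia}\\
Q=0\ \Leftrightarrow\ \varsigma=0\ \Leftrightarrow\ f=0.\label{antib}
\end{gather}
\end{subequations}

\begin{theorem}\label{pdm}\rm
Let the EDM be Nash stationary and $\delta$-dissipative with supply rate $s$,
and let the PDM satisfy (\ref{anti}) with $Q$ continuously differentiable.
Then the following hold for (\ref{loop2}):

\noindent i) $E=\{(q,x): f(q,x)=0,\ x\in NE(F)\}$.

\noindent ii) Every bounded solution converges to $E$, and so its $x$
component converges to $NE(F)$.

\noindent iii) If $E$ is nonempty and compact, then it is stable, and it is
GAS if and only if every solution is bounded.
\end{theorem}

\begin{remark}{\bf (Comparison with \cite[Theorem~2]{AM})}
The statement in \cite{AM} asserts, with no boundedness or compactness
hypothesis, that $E$ is GAS and that its $x$ components make up all of
$NE(F)$. By i), the second assertion holds exactly when $f(\cdot,x)$ has a
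zero for each $x\in NE(F)$. Proposition~\ref{counter} below shows that each
assertion can fail. We make no claim about stability when $E$ is unbounded.
\end{remark}

\begin{proof}
Part i) follows from (\ref{NS}) and (\ref{steady}). Put
$V(z):=S(x,h(q,x))+Q(q,x)$. Along a solution, (\ref{diss}) and (\ref{antia})
read
$$
\dot S\le-\sigma+s(\dot p,\dot x),\qquad
\dot Q\le-\varsigma-s(\dot p,\dot x),
$$
so $\dot V\le-\sigma-\varsigma\le0$. By (\ref{zeros}) and (\ref{antib}),
$V=0$ on $E$, while $V>0$ and $\dot V<0$ elsewhere.

Let $d$ be the distance to $E$. Given $\varepsilon>0$ and a compact set $K$,
choose $a,b>0$ so that (\ref{ab}) holds within $K$. As before, every solution
that stays in $K$ during $[0,t]$ satisfies\footnote{Continuity of the
derivatives of $h$ and $Q$ is not spelled out in \cite{AM}, and
differentiability suffices. In that case take for $b$ a positive lower bound,
over $z(0)\in K\cap\{V\ge a\}$, of $V(z(0))-V(z(1))$. This difference is
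positive there and depends continuously on $z(0)$. Then (\ref{key2}) holds
with $\lfloor t\rfloor$ in place of $t$ on its right-hand side, and the rest
is unchanged.}
\begin{equation}\label{key2}
d(z(t))\ge\varepsilon\quad\Rightarrow\quad V(z(0))\ge a+bt.
\end{equation}
For ii), take $K$ to contain the given solution. Then (\ref{key2}) yields
$d(z(t))<\varepsilon$ for all large $t$.

For iii), take $K=\{d\le\varepsilon\}$, and pick $\eta\in(0,\varepsilon)$
with $V<a$ on $\{d<\eta\}$. Both choices use the compactness of $E$. A
solution starting in $\{d<\eta\}$ would violate (\ref{key2}) at the first
time that $d=\varepsilon$, so $E$ is stable. The last claim follows from ii)
and the fact that a solution converging to a compact set is bounded.
\end{proof}

\begin{remark}{\bf (Smoothing dynamics)}
The proof is the same if $q$ is restricted to a closed forward invariant set.
For $\tau\dot q=-q+G(x)$, with $\tau>0$ and $G$ Lipschitz, all solutions are
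bounded because $G$ is bounded on $\mathbb{X}$. Moreover,
$E=\{(G(x),x):x\in NE(F)\}$ is compact. The added assumptions are therefore
automatic for the smoothed congestion game in \cite[Section~VI-A]{AM}.
\end{remark}

\subsection{Example: A Payoff State That Escapes}
Take one population of unit mass with two strategies, and let
$s(u,\zeta)=u^T\zeta$. The game $F(x)=-x$ has the unique Nash equilibrium
$\bar x=(\frac12,\frac12)$. We use the pairwise comparison EDM
\begin{equation}\label{exEDM}
\nu_1=-\nu_2=x_2\,\phi(p_1-p_2)-x_1\,\phi(p_2-p_1),
\end{equation}
where $\phi(r):=\min\{\max\{r,0\},1\}$. For $q\in\mathbb{R}^2$, write
$\alpha:=\tanh q_1$, $\beta:=\tanh q_2$ and $\kappa:=1-\alpha^2$, and set
\begin{equation}\label{exPDM}
f=\begin{bmatrix}2\beta-\alpha\\-\kappa(2\alpha+\beta)\end{bmatrix},\qquad
h=-x+\begin{bmatrix}\alpha\\0\end{bmatrix}.
\end{equation}
The field $f$ is adapted from the classical planar example in which a
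Lyapunov function has unbounded sublevel sets; see \cite{Hahn} and
\cite[Chapter~4]{Khalil}.

\begin{proposition}\label{counter}\rm
The EDM (\ref{exEDM}) satisfies the hypotheses of Theorem~\ref{pdm}, and
those of \cite[Theorem~2]{AM}, together with either of the following PDMs.

\noindent i) The PDM (\ref{exPDM}). Here $E=\{(0,\bar x)\}$, but if
$q(0)=(0,8)$ then $q_1(t)\to\infty$ and $x(t)$ does not converge to $\bar x$.

\noindent ii) The scalar PDM $f\equiv1$, $h=-x$. Here $E$ is empty, although
$NE(F)$ is not.
\end{proposition}

\section{Conclusion}
For a Nash stationary, $\delta$-dissipative EDM and a population game
satisfying (\ref{constraint}), the inequality (\ref{key}) yields the
existence of Nash equilibria, their stability as a set, and uniform global
convergence. For a PDM satisfying (\ref{anti}), the same inequality holds on
compact sets. It reduces GAS of a nonempty compact set of rest points to
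boundedness of solutions, which the dissipation inequalities alone do not
ensure.

\appendices
\section{Proof of Proposition~\ref{counter}}
The map (\ref{exEDM}) is Lipschitz, and $\nu_i\ge0$ when $x_i=0$, so it is an
EDM. Let $w:=p_1-p_2$ and $\Phi(r):=\int_0^r\phi$. Following \cite{HS,FS},
take
\begin{align*}
S&=x_2\Phi(w)+x_1\Phi(-w),\\
\sigma&=x_2\phi(w)\Phi(w)+x_1\phi(-w)\Phi(-w).
\end{align*}
Then
\begin{align*}
\frac{\partial S}{\partial p}u&=\nu_1(u_1-u_2)=u^T\nu,\\
\frac{\partial S}{\partial x}\nu&=\nu_1\big(\Phi(-w)-\Phi(w)\big)=-\sigma,
\end{align*}
which gives (\ref{diss}). Each of $\nu$, $S$ and $\sigma$ is nonzero exactly
when a strategy with strictly lower payoff has positive mass. This gives
(\ref{NS}) and (\ref{zeros}).

i) The maps $f$ and $h$ are smooth with bounded derivatives. Since
$0<\kappa\le1$, we have $f=0$ exactly when $q=0$. Hence (\ref{steady}) holds
and $E=\{(0,\bar x)\}$. Take
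$$
Q=\tfrac12\alpha^2+\log\cosh q_2,\qquad
\varsigma=\tfrac38\kappa(\alpha^2+\beta^2),
$$
which satisfy (\ref{antib}). We have $\partial Q/\partial x=0$ and
$$
\frac{\partial Q}{\partial q}f
=\kappa\alpha(2\beta-\alpha)-\kappa\beta(2\alpha+\beta)
=-\kappa(\alpha^2+\beta^2).
$$
For $\zeta=(r,-r)$, the supply rate in (\ref{antia}) equals
$$
r\kappa(2\beta-\alpha)-2r^2\le\tfrac18\kappa^2(2\beta-\alpha)^2
\le\tfrac58\kappa(\alpha^2+\beta^2),
$$
where we maximized over $r$ and then used the Cauchy--Schwarz inequality.
Thus (\ref{antia}) holds.

Now let $q(0)=(0,8)$. As long as $q_2>1$, we have $\beta>\frac34$, and so
$$
\dot q_1>\tfrac12,\qquad
|\dot q_2|\le3\kappa\le6\kappa\dot q_1=6\dot\alpha.
$$
Since $\alpha=0$ initially, this gives $q_2\ge8-6\alpha>2$. Therefore $q_2$
never reaches $1$, so $q_1(t)\to\infty$ and $\alpha\to1$. If $x(t)$ converged
to $\bar x$, then $w=\alpha-x_1+x_2$ would tend to $1$, and $\dot x_1$ would
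tend to $\frac12$. This is impossible because $x_1\le1$.

ii) Take $Q=\varsigma=e^{-q}$. Conditions (\ref{steady}) and (\ref{antib})
hold because $f$, $Q$ and $\varsigma$ never vanish, and (\ref{antia}) reduces
to $0\le\zeta^T\zeta$. There are no rest points because $f\equiv1$.
\hfill$\Box$

\end{document}
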